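# Short Proofs of Approximation Guarantees for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit chromatic correlation clustering, in which the edges of a complete graph carry categorical labels and every cluster must be given one label. The main theorem of Anava, Avigdor-Elgrabli and Gamzu turns any $\alpha$-approximation for correlation clustering into a $(3\alpha+2)$-approximation for this problem, and so yields a constant ratio in linear time. Their second theorem is a deterministic LP-based 4-approximation.

We give shorter proofs of both theorems, with better constants. For the first, a direct comparison with the optimal solution shows that the same reduction has ratio $\alpha+2$, which is tight. For the second, we let a pivot open one cluster for each color among its edges. A single count of triangles then gives a deterministic LP-based 3-approximation, as well as a randomized linear-time one. The proofs rely on no earlier result beyond the polynomial solvability of linear programs.

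## Keywords

Approximation algorithms; Correlation clustering; Edge-colored graphs; Pivoting

## 1. INTRODUCTION

Correlation clustering [4] asks for a partition of a set of objects that contradicts as few pairwise judgments of similarity as possible. In many data sets, similarity comes in several kinds: two members of a social network may be relatives, colleagues or classmates. The *chromatic correlation clustering* problem of Bonchi et al. [5] represents these kinds by colors, and requires each cluster to commit to one of them.

The first constant approximation ratios are due to Anava, Avigdor-Elgrabli and Gamzu [3], who obtained them by a reduction to the uncolored problem and by rounding a linear program. Most later work has aimed at smaller constants. This paper aims at short proofs.

### 1.1 Problem definition

The input is a complete graph $G=(V,E)$ and a coloring $\chi:E\to L\cup\{\lambda\}$, where $L$ is a nonempty finite set and $\lambda\notin L$. Edges of color $\lambda$ are *negative*, and all others are *positive*. A *clustering* $\sigma$ is a partition of $V$ into clusters, each with a color from $L$. It labels the edges by

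$$\sigma(uv)=\begin{cases}c&\text{if $u$ and $v$ share a cluster of color $c$,}\\ \lambda&\text{if $u$ and $v$ lie in different clusters.}\end{cases}$$

An edge $e$ is a *mistake* if $\sigma(e)\ne\chi(e)$, and is *correct* otherwise. The cost of $\sigma$ is its number of mistakes. We fix a clustering $\sigma^*$ of minimum cost and denote that cost by $\mathrm{OPT}$. Correlation clustering is the case $|L|=1$.

Ratios of randomized algorithms refer to expected cost. *Linear time* means linear in $|V|+|L|$ plus the number of positive edges, which are given by adjacency lists.

### 1.2 Our results

We reprove both theorems of [3], and the corollary of the first, in stronger form.

- **The reduction.** Theorem 2.4 of [3] gives ratio $3\alpha+2$ for the reduction, and Corollary 2.5 of [3] gives ratio 11 in linear time. We prove $\alpha+2$ and 5 for the same algorithms. The original proof passes through two auxiliary optima, pays for the modified edges in both directions, and needs an exchange argument to separate the components. We compare each component directly with $\sigma^*$ (Lemma 2.1). This removes both auxiliary optima, one of the two payments, and the exchange argument. The two counts that remain are those of [3], and we prove them in place.

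- **The LP-based algorithm.** Theorem 2.7 of [3] gives a deterministic 4-approximation. Its proof distinguishes two kinds of clusters, three kinds of edges and several ranges of LP values, and shares the value of some variables between cases. We obtain ratio 3 from one inequality (Lemma 2.5), whose proof distinguishes only whether an edge contains the pivot. With random pivots, the same inequality gives ratio 3 in linear time. It therefore also proves the existence of a linear-time constant approximation, without a reduction or a correlation clustering subroutine.

### 1.3 Related work

The closest later work is that of Klodt et al. [9]. They proved that the Pivot algorithm of Ailon, Charikar and Newman [2], run without regard to colors, is a 3-approximation for the chromatic problem. They also lowered the ratio 11 of [3] to 5. Thus the linear-time ratios 3 and 5 are theirs. We quote these results from the account in [7]. We have not compared our proofs line by line with those of [9], and a form of Lemma 2.1 may underlie their bound of 5.

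Our pivot rule avoids a difficulty that any analysis of color-blind Pivot must handle. That algorithm errs on the edge opposite the pivot in a monochromatic triangle whenever the cluster receives another color. Such a triangle is consistent, so the usual count of inconsistent triangles misses the mistake. Opening one cluster per color eliminates these mistakes. We know of no earlier use of this rule, although the algorithm of [5] also uses monochromatic triangles, growing one cluster around a pivot edge.

Smaller ratios are known through longer arguments. Xiu et al. [14] obtained 2.5, and Fan, Lee and Lee [7] obtained 2.15. Both partition the nodes according to an LP solution and then analyze a randomized rounding on triangles with three types of edges. Abbasi et al. [1] obtained $2+\varepsilon$, and Lee, Fan and Lee [10] obtained $18/11+\varepsilon$. These results require the approximate solution of an exponentially large LP.

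Section 2.2 borrows several ideas. Pivoting and bad triangles come from [2]. Choosing a pivot by comparing its cost with a budget is due to van Zuylen and Williamson [11]; see also the round-by-round analysis in [6]. Veldt [12] and Fischer et al. [8] combine this method with a covering LP over bad triangles. Conflicts between adjacent edges of different colors are standard in edge-colored clustering [13], and our use of the threshold $1/2$ parallels Observation 2.6 of [3].

## 2. ALGORITHMS

We first analyze the reduction of [3], and then present the new pivot algorithm. The two analyses are independent.

### 2.1 A direct analysis of the reduction

Let $\mathcal A$ be an algorithm for correlation clustering. The framework of [3] keeps only the positive edges whose color is the leading one at both ends, and hands the resulting components to $\mathcal A$.

---
**Algorithm 1** The reduction of [3]

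**Input:** A complete graph $G$ with a coloring $\chi$
**Output:** A clustering of $G$

1. For each node $v$, let $c_v\in L$ be a most frequent positive color at $v$, with ties broken arbitrarily.
2. Let $D$ be the set of positive edges $uv$ with $\chi(uv)\ne c_u$ or $\chi(uv)\ne c_v$. Obtain $G'$ by making these edges negative.
3. Compute the connected components formed by the positive edges of $G'$. All nodes $v$ of a component $K$ have the same color $c_v$, denoted $c_K$.
4. For each component $K$, run $\mathcal A$ on $G'[K]$ and give the resulting clusters the color $c_K$.
---

#### 2.1.1 Analysis

Let $m_K$ be the number of mistakes of $\sigma^*$ with both ends in the component $K$. The components are disjoint, so $\sum_K m_K\le \mathrm{OPT}$.

**LEMMA 2.1.** *The correlation clustering instance $G'[K]$ has a solution of cost at most $m_K$.*

PROOF. Intersect $K$ with the clusters of $\sigma^*$ that have color $c_K$, and leave the other nodes of $K$ as singletons. An edge $e$ of $G'[K]$ lies inside a part exactly when $\sigma^*(e)=c_K$, and is positive exactly when $\chi(e)=c_K$. So the partition can err on $e$ only if $\sigma^*(e)\ne\chi(e)$. □

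**THEOREM 2.2.** *If $\mathcal A$ is an $\alpha$-approximation for correlation clustering, then Algorithm 1 is an $(\alpha+2)$-approximation, and in particular a $(3\alpha+2)$-approximation, for chromatic correlation clustering.*

PROOF. Consider an edge outside $D$. If it joins two components, it is negative and correct. If it lies in a component $K$, its color is $c_K$ or $\lambda$, so it is a mistake only if $\mathcal A$ errs on it. By Lemma 2.1, the (expected) number of mistakes outside $D$ is at most $\alpha\sum_K m_K\le\alpha\cdot\mathrm{OPT}$.

It remains to bound $|D|$. The positive edges at a node $v$ that are correct in $\sigma^*$ share one color, and no positive color is more frequent at $v$ than $c_v$. Hence

$$|D|\le\sum_{v}\bigl|\{u:\chi(uv)\notin\{c_v,\lambda\}\}\bigr|\le\sum_v\bigl|\{u:\chi(uv)\ne\sigma^*(uv)\}\bigr|=2\cdot\mathrm{OPT}.\qquad\square$$

Algorithm Reduce-and-Cluster of [3] takes $\mathcal A$ to be Pivot. This algorithm scans the nodes in uniformly random order, and clusters each node that is still unclustered with its unclustered positive neighbors. Running it on all of $G'$ is equivalent to running it on each component.

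**COROLLARY 2.3.** *Reduce-and-Cluster is a linear-time 5-approximation.*

PROOF. Pivot is a 3-approximation for correlation clustering [2]; this is also the case $|L|=1$ of Theorem 2.6(b) below. The ratio follows from Theorem 2.2. A random order can be generated in linear time. Computing the colors $c_v$ with a reusable array of counters, forming $G'$, and running Pivot each scan every adjacency list a constant number of times. □

**Remark (tightness).** No ratio below $\alpha+2$ holds for all $\alpha$-approximate subroutines. Take a connected $d$-regular bipartite graph $H$ with $n$ nodes on each side, and color its edges red. Put each of its nodes in a blue clique with $d-1$ new nodes, and make all other edges negative. Then $\mathrm{OPT}\le nd$, the graph $H$ is a component of $G'$, and the algorithm cuts $2n(d-1)$ blue edges.

On $H$, singletons cost $nd$. A cluster with $a$ and $b$ nodes on the two sides saves at most $ab-\binom a2-\binom b2\le(a+b)/2$, so every partition costs at least $n(d-1)$. Letting $d$ grow settles the case $\alpha=1$. For $\alpha>1$, fix $d$ with $\alpha(d-1)\ge d$. Merging $s$ singletons on one side adds $\binom s2$ to the cost, so for large $n$ an $\alpha$-approximation may return a partition of cost $\alpha n(d-1)-O(\sqrt n)$. The overall ratio is then at least $(\alpha+2)(1-1/d)-o(1)$, and $d$ can be arbitrarily large.

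### 2.2 A 3-approximation via splitting the pivot's neighborhood

Call a triangle *bad* if at least two of its edges are positive and its three edges do not all have the same color. We use the following linear program, with one variable per edge.

$$\begin{aligned}
\text{minimize}\quad&\sum_{e\in E}z_e\\
\text{subject to}\quad&(1)\quad z_{uv}+z_{vw}+z_{uw}\ge1&&\text{for every bad triangle }uvw\\
&(2)\quad z_{vu}+z_{vw}\ge1&&\text{for all positive }vu,vw\text{ of different colors}\\
&(3)\quad z_e\ge0&&\text{for every }e\in E
\end{aligned}$$

**OBSERVATION 2.4.** *The value of the linear program is at most* $\mathrm{OPT}$.

PROOF. Let $z$ be the indicator of the mistakes of $\sigma^*$. If two adjacent positive edges are correct, they lie in one cluster and both have its color. This gives (2). If the third edge of their triangle is also correct, it has that color too. This gives (1). □

**The algorithm.** In each round, a pivot groups its unclustered positive neighbors by the color of their edge to it. Every group becomes a cluster, and the pivot joins a largest one.

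---
**Algorithm 2** Split-Pivot

**Input:** A complete graph $G$ with a coloring $\chi$
**Output:** A clustering of $G$

Set $U\leftarrow V$, and repeat the following while $U\neq\emptyset$.

1. Choose a pivot $v\in U$ by one of the two rules in Theorem 2.6.
2. For $c\in L$, let $N_c=\{u\in U\setminus\{v\}:\chi(vu)=c\}$. Let $\ell\in L$ maximize $|N_\ell|$.
3. Make $N_\ell\cup\{v\}$ a cluster of color $\ell$. Make every other nonempty $N_c$ a cluster of color $c$.
4. Remove the nodes of these clusters from $U$.
---

#### 2.2.1 Analysis

Fix a feasible solution $z$. A round *settles* an edge if both ends are in $U$ at its start and at least one is removed. Every edge is settled in exactly one round, and that round determines whether it is a mistake.

For $v\in U$, consider the edges that would be settled with $v$ as the pivot. Let $\mathrm{cost}(v)$ be the number of mistakes among them, and let $\mathrm{lp}(v)$ be the sum of their $z$-values.

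**LEMMA 2.5.** *In every round, $\sum_{v\in U}\bigl(\mathrm{cost}(v)-3\,\mathrm{lp}(v)\bigr)\le0$.*

PROOF. All edges and triangles in this proof lie in $U$. Fix a pivot $v$.

*Edges containing $v$.* All of these are settled, and $\sum_c|N_c|-|N_\ell|$ of them are mistakes. By (2), the positive edges at $v$ of value below $1/2$ share one color, so there are at most $|N_\ell|$ of them. The number of mistakes at $v$ is therefore at most the number of edges at $v$ of value at least $1/2$, which is at most $2\sum_u z_{vu}$. So these edges contribute at most zero to $\mathrm{cost}(v)-3\,\mathrm{lp}(v)$.

*Edges avoiding $v$.* Let $uw$ be a settled mistake, say with $u\in N_c$. If $w\in N_c$, then $\chi(uw)\neq c$. If $w\notin N_c$, then $uw$ is positive and $\chi(vw)\ne c$. Either way, $vuw$ is bad. Moreover, whenever $vuw$ is bad, one of $vu$ and $vw$ is positive, so $uw$ is settled.

Together these give

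$$\mathrm{cost}(v)-3\,\mathrm{lp}(v)\le\sum_{uw:\ vuw\text{ is bad}}(1-3z_{uw}).$$

Sum over $v\in U$. Each bad triangle $uvw$ contributes $3-3(z_{uv}+z_{vw}+z_{uw})$ to the right side, and this is at most zero by (1). □

**THEOREM 2.6.** *Split-Pivot is a 3-approximation for chromatic correlation clustering under either of the following rules.*

*(a) Compute an optimal solution $z$ of the linear program once, and always choose a pivot with $\mathrm{cost}(v)\le3\,\mathrm{lp}(v)$. This algorithm is deterministic and runs in polynomial time.*

*(b) Choose each pivot uniformly at random from $U$. This algorithm runs in linear time.*

PROOF. Let $z$ be optimal; under rule (b) it serves only the analysis. Over all rounds, the terms $\mathrm{cost}(v)$ of the chosen pivots add up to the cost of the output. Their terms $\mathrm{lp}(v)$ add up to $\sum_e z_e\le\mathrm{OPT}$.

By Lemma 2.5, a pivot as in (a) always exists. Under (b), the same lemma shows that $\mathrm{cost}(v)-3\,\mathrm{lp}(v)$ has nonpositive expectation, conditioned on the earlier rounds. Summing over the at most $|V|$ rounds proves the ratio in both cases.

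The linear program has $O(|V|^3)$ constraints, and each candidate pivot can be evaluated in polynomial time. For (b), shuffle the nodes once and always take the first unclustered one. A round then only scans the pivot's adjacency list and places its unclustered neighbors in buckets by color. □

**Remark (the original relaxation).** The factor 3 also holds against the linear program of [3]. That program has variables $x_v^c,x_{uv}^c\in[0,1]$, with $\sum_c(1-x_v^c)=1$, $x_{uv}^c\ge\max\{x_u^c,x_v^c\}$, and the triangle inequality in each color. Its objective is $\sum_e z_e$, where $z_e=x_e^{\chi(e)}$ for positive $e$ and $z_e=\sum_c(1-x_e^c)$ for negative $e$.

It suffices to check that this $z$ is feasible for our program. For colors $a\ne b$ we have $x_{vu}^a+x_{vw}^b\ge x_v^a+x_v^b\ge1$. This gives (2), and also (1) for triangles with two different positive colors. Every other bad triangle has two edges $vu,vw$ of one color $c$ and a negative edge $uw$. Its total value is at least $x_{vu}^c+x_{vw}^c+1-x_{uw}^c\ge1$.

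## 3. CONCLUSIONS

Each theorem of [3] follows from one short observation. For the reduction, the optimal clusters of one color already give a good solution on every component of that color. For pivoting, splitting the neighborhood by color places every mistake away from the pivot in a bad triangle, while the edges at the pivot pay for their own mistakes. Since $\alpha+2$ is tight for Algorithm 1, it would be interesting to know whether some other simple reduction preserves the ratio $\alpha$.

## 4. REFERENCES

[1] F. Abbasi, H.-C. An, J. Byrka, C. Lee, and Y. Shin. Chromatic correlation clustering via cluster LP. Preprint, 2025. Conference version in *APPROX/RANDOM*, article 13, 2026.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 55(5), 2008.

[3] Y. Anava, N. Avigdor-Elgrabli, and I. Gamzu. Improved theoretical and practical guarantees for chromatic correlation clustering. In *WWW*, pages 55–65, 2015.

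[4] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56(1–3):89–113, 2004.

[5] F. Bonchi, A. Gionis, F. Gullo, and A. Ukkonen. Chromatic correlation clustering. In *KDD*, pages 1321–1329, 2012.

[6] S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. In *STOC*, 2015.

[7] C. Fan, D. Lee, and E. Lee. Improved approximation algorithms for chromatic and pseudometric-weighted correlation clustering. In *NeurIPS*, 2025. arXiv:2505.21939.

[8] N. Fischer, E. Kipouridis, J. Klausen, and M. Thorup. A faster algorithm for constrained correlation clustering. In *STACS*, 2025. arXiv:2501.03154.

[9] N. Klodt, L. Seifert, A. Zahn, K. Casel, D. Issac, and T. Friedrich. A color-blind 3-approximation for chromatic correlation clustering and improved heuristics. In *KDD*, pages 882–891, 2021.

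[10] D. Lee, C. Fan, and E. Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417, 2025.

[11] A. van Zuylen and D. P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*, 34(3):594–620, 2009.

[12] N. Veldt. Correlation clustering via strong triadic closure labeling: Fast approximation algorithms and practical lower bounds. In *ICML*, 2022.

[13] N. Veldt. Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. In *ICML*, 2023. arXiv:2208.06506.

[14] Q. Xiu, K. Han, J. Tang, S. Cui, and H. Huang. Chromatic correlation clustering, revisited. In *NeurIPS*, 2022.
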